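# Curvature-Driven Freezing of Unit-Vector and Manifold-Constrained Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unit-vector Gaussian process, used as a prior for dynamic correlation matrices, is a vector Gaussian process conditioned to have norm one on a time grid. We ask what its cross covariance $V$ does as the grid is refined. Unless $V$ is scalar, the prior collapses onto the directions of *least* variance, and the posterior can be inconsistent. A Jacobian factor causes this collapse, but for kernels rougher than Brownian motion, removing the factor does not cure it. We prove that a Gaussian process with powered exponential kernel of exponent $s<1$, conditioned on any compact submanifold with respect to Riemannian volume, freezes uniformly in time onto the set where the second fundamental form has maximal norm. We also find the exact exponential rate of the prior mass near every continuous path. The speed is $N^{1-s}$ for $N$ grid points, and the mean curvature term known from the Brownian case cancels exactly.

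## 1 Introduction

Constrained functions are often given Gaussian process priors by imposing the constraint at finitely many points. The resulting density is easy to write down and to sample. However, the densities on different grids are not marginals of a common law, so the meaning of the hyperparameters can change as points are added.

Our motivating example is the unit-vector Gaussian process (uvGP) of Lan et al. (2020), a prior for the rows of the Cholesky factor of a time-varying correlation matrix. Its definition has three parameters: a mean $\mu$, a kernel $\mathcal C$ and a cross covariance $V$. Their dynamic model takes $V=I$. A general $V$ looks like the natural way to let some correlations vary more than others. Indeed, at a single time point the centered prior has its modes along the direction of largest variance. We ask what remains of this interpretation on a fine grid.

A linear change of variables turns the question into one about an isotropic process conditioned on an ellipsoid. Chen et al. (2024) treat Gaussian measures under a fixed number of nonlinear constraints. For a growing number, the closest work is that of Smolyanov et al. (2007). They condition Brownian motion to visit a compact submanifold at the points of a partition, and prove convergence to a law equivalent to Wiener measure on the submanifold. Its density involves the scalar and mean curvatures; see also Sidorova et al. (2004). Their argument uses semigroups and needs the Markov property. We show that for rougher processes the conclusion itself fails.

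The selection of particular ground states by fluctuations is called *order by disorder* in physics (Villain et al., 1980). Biskup et al. (2004) prove an instance by combining a Gaussian free energy calculation with chessboard estimates, and our proof of uniform freezing follows their strategy. In our problem the Gaussian free energy is the same at every point of the manifold. The selection happens at the next order, which must be computed in the presence of long memory.

The contributions of this paper are: (a.) the exact rate of the prior mass near any path, for every compact submanifold and every $0<s<1$; (b.) uniform freezing at the maxima of curvature, which no grid-independent reweighting can repair; (c.) the limit law of the uvGP when the smallest eigenvalue of $V$ is simple; (d.) posterior inconsistency in the corresponding dynamic correlation model.

Section 2 defines the priors and states the freezing theorems. Section 3 treats posterior inference, and Section 4 lists the limitations. All proofs are in the supplementary material.

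## 2 Gaussian Processes Constrained on a Grid

Fix $\gamma,\rho>0$ and let
$$\mathcal C(t)=\gamma\exp\{-|t|^s/(2\rho^s)\},\qquad t_j=j/N .$$
We assume $0<s<1$ unless stated otherwise. Put $K_L=[\mathcal C(t_i-t_j)]_{i,j=1}^L$, and let $\phi_L$ be the density of $\mathcal N(0,K_L\otimes I_D)$ on $(\mathbb R^D)^L$.

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth submanifold without boundary, of dimension $1\le m<D$. Near $p\in\mathcal M$ it is a graph over the tangent space,
$$u=p+x+\eta(x),\qquad x\in T_p\mathcal M,\quad \eta(x)=\tfrac12A_p(x,x)+O(|x|^3)\perp T_p\mathcal M. \tag{1}$$
Here $A$ is the second fundamental form. In an orthonormal tangent basis, put $|A|^2=\sum_{i,j}|A(e_i,e_j)|^2$ and $H=\sum_iA(e_i,e_i)$. For a hypersurface, $|A|^2$ is the sum of the squared principal curvatures.

**Definition 1 (Constrained Gaussian process).** For continuous $w:\mathcal M\to(0,\infty)$, let $\Pi_N^w$ be the probability measure on $\mathcal M^N$ proportional to
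$$\phi_N(u)\prod_{j=1}^N w(u_j)\,du_j,$$
where $du_j$ is Riemannian volume.

The weight $w$ records how the conditioning is done. Conditioning on a shrinking tube of constant radius gives $w\equiv1$.

### 2.1 Connection to the Unit-Vector Gaussian Process

Let $\mu\in\mathbb R^D$ and $V>0$. On the grid, the uvGP is the law of $z\sim\mathcal N(\mathbf 1\otimes\mu,K_N\otimes V)$ given $|z_j|=1$ for all $j$. Its density with respect to the product of uniform measures on the sphere is proportional to the Gaussian density. Multiplying this density by $\prod_j(z_j^{\mathsf T}Vz_j)^{1/2}$ and normalizing gives what we call the *corrected* uvGP. This is the correction of Fixman (1974) for constrained mechanical systems.

Let $v_{\min}$ be the smallest eigenvalue of $V$, and let $\mathcal S_{\min}$ be the unit sphere of its eigenspace.

**Proposition 2.1.** *The map $u=V^{-1/2}(z-\mu)$ sends the sphere to an ellipsoid. It sends the uvGP to $\Pi_N^w$ with $w=(z^{\mathsf T}Vz)^{-1/2}$, and the corrected uvGP to $\Pi_N^1$. Both $w$ and $|A|$ are maximal exactly on the image of $\mathcal S_{\min}$.*

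*Proof.* See Section D. ∎

### 2.2 The Curvature Potential

The small parameter is the one-step prediction variance
$$\sigma^2=\sigma_N^2=\operatorname{Var}\{Z(t_0)\mid Z(t_{-1}),Z(t_{-2}),\dots\},\qquad Z\sim\mathcal{GP}(0,\mathcal C).$$
Let $\ell_k$ be the Fourier coefficients of $\omega\mapsto\log\sum_{n\in\mathbb Z}|\omega+2\pi n|^{-1-s}$. Define $\alpha_k$ and $\beta_k$ by
$$\sum_{k\ge0}\beta_kz^k=\frac1{1-\sum_{k\ge1}\alpha_kz^k}=\exp\sum_{k\ge1}\ell_kz^k,$$
with $\beta_k=0$ for $k<0$. Set
$$S_{ll'}=\sum_{k\ge1}\alpha_k(\beta_{l-k}-\beta_l)(\beta_{l'-k}-\beta_{l'}),\qquad l,l'\ge1,$$
$$\kappa_s=\tfrac14(1-\operatorname{tr}S^2),\qquad \Phi(p)=\kappa_s|A_p|^2. \tag{2}$$
The constant $\kappa_s$ depends only on $s$.

**Proposition 2.2.** *We have $N^s\sigma_N^2\to\gamma\rho^{-s}\,\Gamma(1+s)\sin(\pi s/2)\,e^{\ell_0}$. The matrix $S$ is positive semidefinite with $\operatorname{tr}S=1$, and $\kappa_s>0$.*

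*Proof.* See Section A. ∎

### 2.3 Freezing Theorems

For a path $p:[0,1]\to\mathcal M$, define the tube $U(p,\delta)=\{u\in\mathcal M^N:\max_j|u_j-p(t_j)|<\delta\}$.

**Theorem 2.1 (Prior mass).** *For every continuous path $p$,*
$$\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\frac{\log\Pi_N^1(U(p,\delta))}{N\sigma_N^2}=-\kappa_s\int_0^1\Big(\max_{\mathcal M}|A|^2-|A_{p(t)}|^2\Big)dt,$$
*and the same holds with $\liminf$.*

*Proof.* See Section B. ∎

**Remark 1.** Chords are shorter than arcs, so a strongly curved region offers more volume for the same Gaussian energy. The calculation in Section B.2 gives the gain per site, in units of $\sigma^2$, as
$$\tfrac14(1-\operatorname{tr}S^2)|A|^2-\tfrac18(1-\operatorname{tr}S)^2|H|^2 .$$
For Brownian motion $S=0$, and this is the potential $\frac18|H|^2-\frac14\mathrm{Scal}$ of Sidorova et al. (2004). For every $s<1$, a renewal identity gives $\operatorname{tr}S=1$, which removes the second term.

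Let $\mathcal M^*$ be the set of maximizers of $w$ if $w$ is not constant, and of $|A|$ if $w$ is constant.

**Theorem 2.2 (Freezing).** *The following hold in $\Pi_N^w$-probability.*

1. *If $0<s<1$, then $\max_j\operatorname{dist}(u_j,\mathcal M^*)\to0$. If moreover $\mathcal M^*$ is finite, then $\min_{p\in\mathcal M^*}\max_j|u_j-p|\to0$.*
2. *If $1\le s<2$ and $w$ is not constant, then $N^{-1}\sum_j\operatorname{dist}(u_j,\mathcal M^*)\to0$.*

*Proof.* See Section C. ∎

**Remark 2.** If $s<1$ and $|A|$ is not constant, then $\mathcal M^*$ is a proper closed subset of $\mathcal M$ for every $w$. Hence no choice of $w$ produces a limit with full support.

**Theorem 2.3 (Limit of the uvGP).** *Let $0<s<1$. Under both the uvGP and the corrected uvGP, $\max_j\operatorname{dist}(z_j,\mathcal S_{\min})\to0$ in probability. If $\mathcal S_{\min}=\{\pm\mathbf e\}$, the linearly interpolated path converges in law in $C([0,1],\mathbb R^D)$ to a constant path $\pm\mathbf e$. The two signs have probabilities proportional to*
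$$\exp\Big(\pm\frac{\mu^{\mathsf T}\mathbf e}{v_{\min}\,\mathcal E}\Big),\qquad \mathcal E=\min_\nu\iint\mathcal C(t-t')\,\nu(dt)\,\nu(dt'),$$
*where $\nu$ ranges over probability measures on $[0,1]$.*

*Proof.* See Section D. ∎

## 3 Posterior Inference

The uncorrected prior collapses at speed $N$, which is also the speed at which the likelihood grows. Consider the bivariate dynamic correlation model with zero means and unit variances. At each $t_j$ we observe $M$ Gaussian pairs with correlation $r_j$, all independent. Here $r_j$ is the first coordinate of the second Cholesky row $z_j$. Give $z$ the uvGP prior with $V=\operatorname{diag}(v_1,v_2)$.

**Theorem 3.1 (Posterior inconsistency).** *Let $0<s<1$, $v_1\ne v_2$, and let $M$ be fixed. Suppose the true correlation $r^0:[0,1]\to(-1,1)$ is continuous and not identically zero. Then for some $\delta>0$, the posterior probability of*
$$\Big\{N^{-1}\sum_j|r_j-r^0(t_j)|<\delta\Big\}$$
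*tends to zero in probability.*

*Proof.* See Section D. ∎

## 4 Conclusion

On a fine grid, the cross covariance of a uvGP acts as a hard constraint that selects the least variable directions. For rough kernels this is a consequence of curvature, and it survives the Jacobian correction.

Our results concern evenly spaced grids, fixed hyperparameters and kernels without a nugget. They do not affect the experiments of Lan et al. (2020), where $V=I$ and $s=2$. We have not determined the size of the fluctuations around the frozen path. Theorem 2.1 shows that the grid-dependent weight $\exp(-\kappa_s\sigma_N^2|A|^2)$ cancels the effect at speed $N^{1-s}$. We do not prove that this weight, with or without further terms, gives a nondegenerate limit.

---

# SUPPLEMENTARY MATERIAL

The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ never depend on $N$ or $L$. For $u\in(\mathbb R^D)^L$ we write
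$$\|u\|^2=\sum_{i,j}(K_L^{-1})_{ij}\langle u_i,u_j\rangle,\qquad \nabla_ku=(u_{j+k}-u_j)_{1\le j\le L-k}.$$
Single bars denote Euclidean norms, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable.

## A Prediction Coefficients

Let $Z_j=Z(t_j)$, $c_k=\mathcal C(k/N)$ and $F(\omega)=\sum_kc_ke^{ik\omega}$. The Fourier transform $\widehat{\mathcal C}$ is a multiple of a symmetric stable density. It is positive and continuous, and
$$\widehat{\mathcal C}(\omega)\sim\gamma\rho^{-s}\Gamma(1+s)\sin(\pi s/2)\,|\omega|^{-1-s}$$
at infinity (Blumenthal and Getoor, 1960). Since $F(\omega)=N\sum_n\widehat{\mathcal C}(N(\omega+2\pi n))$, for every $0<s<2$ we have
$$F(\omega)\asymp N^{-s}(N^{-1}+|\omega|)^{-1-s},\qquad |\omega|\le\pi. \tag{A.1}$$
Write $\mathrm E(Z_0\mid Z_{-1},Z_{-2},\dots)=\sum_{k\ge1}a_kZ_{-k}$ and $a(z)=\sum_ka_kz^k$.

**Lemma A.1.**

1. *$1/F(\omega)=J_0+\sum_{k\ne0}J_k(1-\cos k\omega)$ with summable $J_k=J_{-k}\ge0$. Also $a_k\ge0$, $a(1)<1$, and $K_L^{-1}\mathbf 1$ has nonnegative entries.*
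2. *$N^s\sigma^2$ has the limit stated in Proposition 2.2, and $a\to\alpha$ in $\ell^1$.*
3. *For $1\le n\le N$,*
$$1-\sum_{k<n}a_k\lesssim n^{-(1+s)/2},\qquad J_0+\sum_{|k|\ge n}J_k\lesssim N^sn^{-1-s}.$$
4. *$\det K_L\ge\sigma^{2L}$ and $\det K_N\le N^C\sigma^{2N}$ for $N\ge2$.*
5. *$\nabla_kK_L\nabla_k^{\mathsf T}$ has operator norm $\lesssim\sigma^2k^{1+s}$ and diagonal entries $\lesssim\sigma^2k^s$.*

*Proof.* The kernel is completely monotone, so $c_k=\int_0^1r^{|k|}\vartheta(dr)$ for a positive measure $\vartheta$. Hence
$$F=\int\frac{1-r^2}{(1-r)^2+rx}\,\vartheta(dr),\qquad x=2-2\cos\omega,$$
is a Stieltjes function of $x$. The reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling et al., 2012, Theorem 7.3), that is, a nonnegative mixture of $1$, $x$ and the functions $1-e^{-tx}$. As a function of $\omega$, $e^{-tx}$ is the characteristic function of a symmetric law on $\mathbb Z$. This gives the formula for $1/F$, and integrating it shows that $J$ is summable.

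Thus $c_{i-j}$ is the Green function of a walk with jump rates $J_k$ and killing rate $J_0>0$. By the strong Markov property, $a_k$ is the probability that the walk from $0$ enters the negative integers at $-k$. The last-exit decomposition for $\{1,\dots,L\}$ gives $K_L^{-1}\mathbf 1\ge0$. This proves item 1.

The Kolmogorov–Szegő formulas give
$$|1-a(e^{i\omega})|^2=\sigma^2/F(\omega),\qquad \log\sigma^2=d_0,\qquad 1-a(z)=\exp\Big(-\sum_{k\ge1}d_kz^k\Big),$$
where $d_k$ are the Fourier coefficients of $\log F$. By (A.1), dominated convergence applies to $\log(N^sF)$. This yields the limit of $N^s\sigma^2$, and $a_k\to\alpha_k$ for each $k$.

Next, $1-\sum_ka_k\cos k\omega\le|1-a(e^{i\omega})|\asymp(N^{-1}+|\omega|)^{(1+s)/2}$. For $k\ge n$, the average of $1-\cos k\omega$ over $[0,2/n]$ is at least $1/2$. Averaging gives the first bound in item 3, and averaging $1/F$ gives the second. The uniform tail bound completes item 2. Summing it gives, for $\theta\in\{s/2,s\}$ and $n\le N$,
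$$\sum_{k\ge n}a_k(k\wedge N)^\theta\lesssim n^{\theta-(1+s)/2},\qquad 1-a(1)+\sum_ka_k\frac{k\wedge N}{N}\lesssim N^{-(1+s)/2}=o(\sigma^2). \tag{A.2}$$

A determinant is a product of successive prediction variances, each at least $\sigma^2$. To predict $Z_0$ from $j<N$ past values, replace $Z_{-k}$ by $Z_{-j}$ for $k>j$. By (A.2), the error variance is then at most
$$\sigma^2+\Big(\sum_{k>j}a_k\|Z_{-k}-Z_{-j}\|_2\Big)^2\le\sigma^2(1+C/j).$$
This proves item 4. Item 5 follows from (A.1) by bounding the supremum and the integral of $|1-e^{ik\omega}|^2F(\omega)$. ∎

*Proof of Proposition 2.2.* By Lemma A.1, $\alpha$ is a probability distribution with $|1-\alpha(e^{i\omega})|\asymp|\omega|^{(1+s)/2}$. Since $s<1$, its mean is infinite. Its renewal sequence $\beta$ therefore tends to zero (Erdős et al., 1949).

Clearly $S$ is positive semidefinite. The renewal equation $\beta_l=\sum_k\alpha_k\beta_{l-k}$ gives $S_{ll}=\sum_k\alpha_k\beta_{l-k}^2-\beta_l^2$. With $\bar\alpha_n=\sum_{k>n}\alpha_k$, we obtain
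$$\sum_{l=1}^nS_{ll}=1-\sum_{i=0}^n\beta_i^2\,\bar\alpha_{n-i}.$$
The weights $\beta_i\bar\alpha_{n-i}$ sum to one, and each tends to zero as $n\to\infty$. Since $\beta_i\to0$, we get $\operatorname{tr}S=1$.

The range of $S$ contains $(\beta_{l-k}-\beta_{l-k'})_l$ for all $k<k'$ in the infinite support of $\alpha$. The first nonzero entry of this vector is at $l=k$. Hence $S$ has rank at least two, and $\operatorname{tr}S^2<1$. ∎

## B Prior Mass

Put $\bar\phi_L=(2\pi\sigma^2)^{L(D-m)/2}\phi_L$. In the chart (1), the volume element is $e^{v(x)}dx$, where
$$v(x)=\tfrac12\log\det(I+\partial\eta^{\mathsf T}\partial\eta)=\tfrac12|A(x,\cdot)|^2+O(|x|^3). \tag{B.1}$$

### B.1 Upper bound

We bound one block of sites uniformly over its past. Fix $n$. Let $T$ be the $n\times n$ lower triangular Toeplitz matrix with first column $(1,-a_1,\dots,-a_{n-1})$, acting on $(\mathbb R^D)^n$. It converges to the corresponding matrix $T_0$ built from $\alpha$. Put
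$$\kappa^{(n)}=\frac1{4n}\sum_{j=1}^n\Big(1-\sum_{l,l'<j}S_{ll'}^2\Big),$$
so that $\kappa^{(n)}\to\kappa_s$.

**Lemma B.1.** *Let $\tau=\tau_N\to0$ and $c>0$, and let $f$ be continuous on $[0,1]\times\mathcal M$. Uniformly in $y\in(\mathbb R^D)^n$ and $t\in[0,1]$,*
$$\int_{\mathcal M^n}\exp\Big\{-\frac{|Tu-y|^2}{2\tau^2}+\tau^2\sum_jf(t,u_j)-c\tau|\nabla_1u|^2\Big\}\frac{du}{(2\pi\tau^2)^{nm/2}}\le\exp\Big\{n\tau^2\max_{\mathcal M}\big(\kappa^{(n)}|A|^2+f(t,\cdot)\big)+o(\tau^2)\Big\}.$$

*Proof.* Take arbitrary sequences $y=y_N$ and $t=t^{(N)}$. Let $p\in\mathcal M^n$ minimize $|Tp-y|$, and put $\nu=y-Tp$. Passing to a subsequence, assume that $t$ converges and $p\to p^*$.

Minimality gives $|Tu-y|\ge\max(|\nu|,|T(u-p)|/2)$ on $\mathcal M^n$. Up to an additive error $O(\tau^3)$, we may therefore assume $|\nu|\le\tau^{0.9}$ and integrate only over $u=p+x+\eta(x)$ with $|x|\le\tau^{0.9}$, using the chart (1) at each $p_j$. Minimality also gives $\langle\nu,Tx\rangle=0$, so
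$$|Tu-y|^2=|Tx|^2+2\langle Tx,T\eta\rangle+|T\eta-\nu|^2 .$$

Let $Q$ be the block diagonal matrix of orthonormal tangent bases. Then $Q^{\mathsf T}TQ$ is unit lower triangular, and $QQ^{\mathsf T}\le I$. Hence
$$\det(Q^{\mathsf T}T^{\mathsf T}TQ)\ge\det(Q^{\mathsf T}TQ)^2=1.$$
So the measure $e^{-|Tx|^2/2\tau^2}dx$ on $\{|x|\le\tau^{0.9}\}$ has mass at most $(2\pi\tau^2)^{nm/2}$. Let $\mathrm E$ be expectation under its normalization.

Put $\zeta=T\eta-\mathrm ET\eta$ and $\bar\nu=\nu-\mathrm ET\eta$. Without the terms in $f$ and $\nabla_1u$, the restricted integral is at most $I=e^{-|\bar\nu|^2/2\tau^2}\,\mathrm Ee^Y$, where
$$Y=-\frac{\langle Tx,T\eta\rangle}{\tau^2}+\frac{\langle\zeta,\bar\nu\rangle}{\tau^2}-\frac{|\zeta|^2}{2\tau^2}+\sum_jv_j(x_j).$$
Since $|Y|\lesssim\tau^{0.7}$, we have $\log\mathrm Ee^Y\le\mathrm EY+\mathrm EY^2$.

Let $\theta_N=O(1)$ be the norm of the bilinear form $\langle T\cdot,T\cdot\rangle$ between the tangent and normal spaces at $p$. The first term of $Y$ has mean $O(\theta_N\tau^2)$, because its cubic part is odd. The second term has mean zero. Moreover $\mathrm EY^2\lesssim\theta_N^2\tau^2+|\bar\nu|^2+\tau^4$, and the prefactor of $I$ absorbs $|\bar\nu|^2$. Therefore
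$$\log I\le\sum_j\mathrm Ev_j(x_j)-\frac{\mathrm E|\zeta|^2}{2\tau^2}+O(\theta_N\tau^2+\tau^4). \tag{B.2}$$
The right side is $O(\tau^2)$. If the entries of $p^*$ are not all equal, the term in $\nabla_1u$ contributes a factor at most $e^{-c'\tau}$, and the lemma follows.

Suppose then that all entries of $p^*$ equal one point, with second fundamental form $A$. Now $\theta_N\to0$. The $m$ coordinates of $x/\tau$ converge, with all moments, to independent copies of $X=T_0^{-1}\xi$, where $\xi\sim\mathcal N(0,I_n)$. By (B.1) and Wick's formula, the right side of (B.2) divided by $\tau^2$ tends to
$$|A|^2\sum_{j=1}^n\Big\{\tfrac12\mathrm EX_j^2-\tfrac18\operatorname{Var}\Big(X_j^2-\sum_k\alpha_kX_{j-k}^2\Big)\Big\}, \tag{B.3}$$
where $X_j=0$ for $j\le0$. Write $X_j=\hat X_j+\xi_j$. Since $\sum_k\alpha_k=1$,
$$X_j^2-\sum_k\alpha_kX_{j-k}^2=2\hat X_j\xi_j+\xi_j^2-\sum_{l,l'<j}S_{ll'}\xi_{j-l}\xi_{j-l'}.$$
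The three terms are uncorrelated, with variances $4\mathrm E\hat X_j^2$, $2$ and $2\sum_{l,l'<j}S_{ll'}^2$. As $\mathrm EX_j^2=\mathrm E\hat X_j^2+1$, the quantity (B.3) equals $n\kappa^{(n)}|A|^2$. Continuity of $f$ finishes the proof. ∎

**Lemma B.2.** *For continuous $f$, as $N\to\infty$ and uniformly in $L\ge N$,*
$$\log\int_{\mathcal M^L}\bar\phi_L(u)\,e^{\sigma^2\sum_jf(j/L,u_j)}du\le L\sigma^2\Big\{\int_0^1\max_{\mathcal M}\big(\Phi+f(t,\cdot)\big)dt+o(1)\Big\}.$$

*Proof.* Let $\tilde\phi_L$ be the density for the kernel $\mathcal C/(1-\sigma^3)$. This kernel has the same coefficients $a_k$, and prediction variance $\tau^2=\sigma^2/(1-\sigma^3)$. Lemma A.1(5) gives $\|u\|^2\gtrsim\sigma^{-2}|\nabla_1u|^2$, so
$$\phi_L(u)=(1-\sigma^3)^{-LD/2}\,\tilde\phi_L(u)\,e^{-\sigma^3\|u\|^2/2}\le e^{CL\sigma^3}\tilde\phi_L(u)\,e^{-c\tau|\nabla_1u|^2}.$$
Replacing $\sigma$ by $\tau$ in the normalization and in front of $f$ costs another factor $e^{O(L\sigma^3)}$.

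Condition on the Gaussian values at $j\le0$, and split $\{1,\dots,L\}$ into blocks of length $n$. Given everything before it, a block has density $(2\pi\tau^2)^{-nD/2}e^{-|Tu-y|^2/2\tau^2}$ for some $y$. Drop the terms of $|\nabla_1u|^2$ that join different blocks. Then integrate from the last block to the first, using Lemma B.1 and the uniform continuity of $f$. An incomplete block contributes a bounded factor. This proves the bound with $\kappa^{(n)}$ in place of $\kappa_s$. Finally let $n\to\infty$. ∎

### B.2 Lower bound

**Lemma B.3.** *For every smooth path $p$ and every $\delta>0$,*
$$\log\int_{U(p,\delta)}\bar\phi_N(u)\,du\ge N\sigma^2\Big\{\int_0^1\Phi(p(t))\,dt-o(1)\Big\}.$$

*Proof.* **Step 1: a trial process.** Choose isometries $Q_t:\mathbb R^m\to T_{p(t)}\mathcal M$ smoothly in $t$. Cutting off the normal part of (1), we obtain smooth maps
$$\psi_t(x)=p(t)+Q_tx+\eta_t(x),\qquad x\in\mathbb R^m.$$
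Here $\eta_t$ is normal to $T_{p(t)}\mathcal M$ and has compact support, and $\psi_t$ parametrizes $\mathcal M$ on a fixed ball around zero. Put $G_t=\partial\psi_t^{\mathsf T}\partial\psi_t\ge I$ and $v_t=\frac12\log\det G_t$. A subscript $j$ will stand for $t_j$.

For $j\le0$, set $x_j=0$ and $u_j=(1+t_j)_+\,p(0)$. With independent $\xi_j\sim\mathcal N(0,I_m)$, define for $1\le j\le N$
$$\hat x_j=(1-\sigma^2)\sum_ka_kx_{j-k},\qquad x_j=\hat x_j+\sigma G_j(\hat x_j)^{-1/2}\xi_j,\qquad u_j=\psi_j(x_j).$$
The factor $1-\sigma^2$ keeps the process near the path.

**Step 2: moments.** Let $\sum_lb_lz^l=1/(1-(1-\sigma^2)a(z))$, with $b_l=0$ for $l<0$. Then
$$x_j=\sigma\sum_{l=1}^jb_{j-l}\,G_l(\hat x_l)^{-1/2}\xi_l.$$
On the unit circle $\operatorname{Re}(1-a)\ge0$, so $|1-(1-\sigma^2)a|^2\gtrsim\sigma^4+|\omega|^{1+s}$. Parseval's identity gives
$$\sum_lb_l^2\lesssim\sigma^{-4s/(1+s)},\qquad \sum_l(b_{l-k}-b_l)^2\lesssim k^s.$$
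By Burkholder's inequality, for each fixed $q\ge2$,
$$\|x_j\|_q+\|\hat x_j\|_q\lesssim\delta_N:=\sigma^{(1-s)/(1+s)},\qquad \|x_{j-k}-\hat x_j\|_q\lesssim\sigma(k\wedge N)^{s/2}. \tag{B.4}$$

Let $A_j$ and $H_j$ be taken at $p(t_j)$, in the basis $Q_j$, and put
$$R_j=\sigma^{-2}\sum_ka_k\,A_j(x_{j-k}-\hat x_j,\,x_{j-k}-\hat x_j).$$
By (A.2) and (B.4), $R_j$ is bounded in $L^2$, and the terms with $k\ge n$ contribute $O(n^{-(1-s)/2})$. For fixed $k$,
$$\sigma^{-1}(x_{j-k}-\hat x_j)=\sum_{l=1}^{j-1}(b_{l-k}-b_l)\,G_{j-l}(\hat x_{j-l})^{-1/2}\xi_{j-l}.$$
Replacing $G^{-1/2}$ by $I$ changes this by $O(\delta_N)$ in $L^4$. By dominated convergence of the Fourier series, $(b_{l-k}-b_l)_l\to(\beta_{l-k}-\beta_l)_l$ in $\ell^2$. Hence, uniformly for $j\ge\sqrt N$,
$$R_j=\sum_{l,l'\ge1}S_{ll'}A_j(\xi_{j-l},\xi_{j-l'})+o(1)\quad\text{in }L^2,$$
where $\xi$ is extended independently to all integers. The sum has mean $(\operatorname{tr}S)H_j=H_j$ and total variance $2|A_j|^2\operatorname{tr}S^2$. Thus
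$$\mathrm E|R_j-H_j|^2=2|A_j|^2\operatorname{tr}S^2+o(1). \tag{B.5}$$

**Step 3: innovations.** Put $\epsilon_j=u_j-\sum_ka_ku_{j-k}$. For $j\ge1$, write $\epsilon_j=\epsilon_j'-\epsilon_j''$ with
$$\epsilon_j'=\psi_j(x_j)-\psi_j(\hat x_j),\qquad \epsilon_j''=\sum_ka_ku_{j-k}-\psi_j(\hat x_j).$$
The second part is independent of $\xi_j$. All errors below are uniform in $j$. By the second bound in (A.2),
$$\epsilon_j''=\sum_ka_k\{\psi_j(x_{j-k})-\psi_j(\hat x_j)\}+o(\sigma^2)\quad\text{in }L^2.$$
Expand at $\hat x_j$. The linear term is $O(\sigma^2\delta_N)$, because
$$\sum_ka_k(x_{j-k}-\hat x_j)=\{(1-\sigma^2)^{-1}-a(1)\}\,\hat x_j.$$
Since $\partial^2\psi_j(x)=A_j+O(|x|)$, the bounds (A.2) and (B.4) give $\epsilon_j''=\frac12\sigma^2R_j+o(\sigma^2)$ in $L^2$.

The matrix $W_j=\partial\psi_j(\hat x_j)G_j(\hat x_j)^{-1/2}$ is an isometry. Expanding $\epsilon_j'$ as well, we find
$$\epsilon_j=\sigma W_j\xi_j+\varrho_j,\qquad \varrho_j=\tfrac12\sigma^2\{A_j(\xi_j,\xi_j)-R_j\}+o(\sigma^2)\quad\text{in }L^2.$$
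We claim that $\mathrm E\langle W_j\xi_j,\varrho_j\rangle=o(\sigma^3)$. By parity in $\xi_j$, neither $\epsilon_j''$ nor the quadratic Taylor term of $\epsilon_j'$ contributes. The cubic term is normal to $T_{p(t_j)}\mathcal M$, while $W_j=Q_j+O(|\hat x_j|)$, so it contributes $O(\sigma^3\delta_N)$. The remainder contributes $O(\sigma^4)$. This proves the claim, and so
$$\frac{\mathrm E|\epsilon_j|^2}{2\sigma^2}=\frac m2+\frac{\sigma^2}8\big\{2|A_j|^2+\mathrm E|R_j-H_j|^2\big\}+o(\sigma^2). \tag{B.6}$$
By (B.1), the Laplacian of $v_j$ at zero is $|A_j|^2$. Hence
$$\mathrm E\{v_j(x_j)-v_j(\hat x_j)\}=\tfrac12\sigma^2|A_j|^2+o(\sigma^2). \tag{B.7}$$

**Step 4: change of measure.** Let $B$ be the matrix of the filter $1/(1-a(z))$, with rows $1\le j\le N$ and columns $l\le N$. Then $K_N=\sigma^2BB^{\mathsf T}$ and $u=B\epsilon$, so $\|u\|^2\le\sigma^{-2}\sum_{j\le N}|\epsilon_j|^2$. We have $\epsilon_j=0$ for $j\le-N$, and (A.2) gives $|\epsilon_j|^2\lesssim N^{-1-s}$ for $j\le0$. The terms with $j\le0$ therefore contribute $O(1)$.

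Let $\Omega=\{\max_j|x_j|\le r\}$, with $r$ so small that $u\in U(p,\delta)$ on $\Omega$. There the trial process has density
$$\prod_{j=1}^N(2\pi\sigma^2)^{-m/2}\exp\{-\tfrac12|\xi_j|^2+v_j(\hat x_j)-v_j(x_j)\}$$
with respect to volume. Using Lemma A.1(4),
$$\int_{U(p,\delta)}\bar\phi_N\,du\ge N^{-C}\,\mathrm E[1_\Omega e^Y],\qquad Y=\sum_{j=1}^N\Big\{\frac{|\xi_j|^2}2-\frac{|\epsilon_j|^2}{2\sigma^2}+v_j(x_j)-v_j(\hat x_j)\Big\}.$$
By (B.4) with large $q$, $\mathrm P(\Omega^c)\lesssim N^{-4}$. Also $\|Y\|_2\lesssim N$. Jensen's inequality on $\Omega$ thus gives $\log\mathrm E[1_\Omega e^Y]\ge\mathrm EY-o(1)$. By (B.5)–(B.7),
$$\mathrm EY=\sigma^2\kappa_s\sum_j|A_j|^2+o(N\sigma^2).$$
Since $\log N=o(N\sigma^2)$, the lemma follows. ∎

*Proof of Theorem 2.1.* Apply Lemma B.2 with $f=0$, and Lemma B.3 with a constant path at a maximizer of $\Phi$. This gives
$$\log\int_{\mathcal M^N}\bar\phi_N\,du=N\sigma^2(\max\Phi+o(1)). \tag{B.8}$$
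For the lower bound, apply Lemma B.3 with radius $\delta/2$ to a smooth path within $\delta/2$ of $p$. For the upper bound, let $\varepsilon(\delta)$ be the modulus of continuity of $\Phi$. Apply Lemma B.2 to
$$f(t,u)=-\big(\Phi(u)-\Phi(p(t))-\varepsilon(\delta)\big)_+,$$
which vanishes on the tube. Divide by the total mass (B.8) and let $\delta\downarrow0$. ∎

## C Uniform Freezing

The bounds of Section B do not exclude short excursions or switches between maximizers. For these we use the chessboard estimate (Fröhlich et al., 1978) and Gaussian domination (Fröhlich et al., 1976). Our chain is not periodic, so we also have to bound the effect of its two ends.

For a word $\mathbf w=\varpi_1\cdots\varpi_L$ of nonzero finite measures on $\mathbb R^D$, put $\mathcal Z(\mathbf w)=\int\phi_L\,d\varpi_1\cdots d\varpi_L$, with $\mathcal Z(\emptyset)=1$. A bar denotes the reversed word.

**Lemma C.1.** *The limit $\lambda(\varpi)=\lim_n\mathcal Z(\varpi^{2n})^{1/2n}$ exists in $(0,\infty)$, and $\mathcal Z(\varpi_1\cdots\varpi_L)\le\prod_j\lambda(\varpi_j)$.*

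*Proof.* The vectors $(Z_j)_{j=1}^n$ and $(Z_{1-j})_{j=1}^n$ have cross covariance $\mathsf H=[c_{i+j-1}]$. It is positive semidefinite because $c_k=\int r^k\vartheta(dr)$. The matrix $K_n-\mathsf H$ is the covariance of $(Z_j-Z_{1-j})/\sqrt2$, so it is positive definite. The two halves can therefore be realized by adding independent $\mathcal N(0,K_n-\mathsf H)$ vectors to a common $\mathcal N(0,\mathsf H)$ vector. Conditioning on the common vector and applying Cauchy–Schwarz gives
$$\mathcal Z(\bar{\mathbf w}\mathbf w')^2\le\mathcal Z(\bar{\mathbf w}\mathbf w)\,\mathcal Z(\bar{\mathbf w}'\mathbf w').$$

It follows that $y_n=\mathcal Z(\bar{\mathbf w}\varpi^{2n}\mathbf w)$ is log-convex. A site added at either end has conditional density at most $(2\pi\sigma^2)^{-D/2}$. Hence $\lambda(\varpi)$ exists and is finite, and $y_n/\mathcal Z(\varpi^{2n})$ is bounded in $n$. Log-convexity then gives $y_1\le\lambda(\varpi)^2y_0$. By induction, $\mathcal Z(\bar{\mathbf w}\mathbf w)\le\prod_j\lambda(\varpi_j)^2$. Finally, $\mathcal Z(\mathbf w)^2\le\mathcal Z(\bar{\mathbf w}\mathbf w)$. ∎

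From now on let $\varpi=w\,du$, $\lambda=\lambda(\varpi)$ and $\mathcal Z_L=\mathcal Z(\varpi^L)$. Let $\mathrm E_L$ be expectation under $\phi_L\,d\varpi^{\otimes L}/\mathcal Z_L$.

**Lemma C.2.** *We have $\lambda^N\le N^C\mathcal Z_N$. Moreover, for all $g\in(\mathbb R^D)^N$,*
$$\mathrm E_Ne^{\langle g,u\rangle}\le N^Ce^{\langle g,K_Ng\rangle/2}.$$

*Proof.* We keep $N$ fixed and let $L\to\infty$ through even integers. The quantity $\|u\|^2$ is the minimum, over square summable extensions $\tilde u$ to $\mathbb Z$, of
$$\mathcal D(\tilde u)=J_0\sum_j|\tilde u_j|^2+\sum_{i<j}J_{j-i}|\tilde u_i-\tilde u_j|^2.$$

*Gaussian domination.* The vector $\chi=K_L^{-1}\mathbf 1$ is nonnegative, and $\sum_j\chi_j\le\mathcal D(1_{[1,L]})=J_0L+o(L)$. Translating every $u_j$ by the same vector $y$ multiplies $\phi_L$ by
$$\exp\Big\{-\sum_j\chi_j\big(\langle y,u_j\rangle+\tfrac12|y|^2\big)\Big\}\le\exp\Big\{\tfrac12\sum_j\chi_j|u_j|^2\Big\}.$$
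Since $\mathcal M$ is bounded and $J_0\lesssim1/N$, every translate $\varpi'$ of $\varpi$ satisfies $\lambda(\varpi')\le\lambda e^{C/N}$. Apply Lemma C.1 to the translations given by $-K_Lg$. For every $L$, even or odd, this yields
$$\mathrm E_Le^{\langle g,u\rangle}\le\frac{\lambda^L}{\mathcal Z_L}\,e^{CL/N}\,e^{\langle g,K_Lg\rangle/2}. \tag{C.1}$$
So the second assertion follows from the first.

*Increments in a long chain.* Fix $k\le N$. In (C.1) take $g=\sqrt\theta\,\nabla_k^{\mathsf T}\xi$, where $\xi$ is standard Gaussian and $\theta=c\sigma^{-2}k^{-1-s}$ with $c$ small. Average over $\xi$. By Lemma A.1(5),
$$\mathrm E_L\exp(\theta|\nabla_ku|^2/2)\le\exp\{o(L)+CL/k\}.$$
For large $L$, Jensen's inequality gives
$$\mathrm E_L|\nabla_ku|^2\lesssim L(k/N)^s. \tag{C.2}$$

*Cutting the chain.* Split $\{1,\dots,L\}$ into consecutive blocks $I$ of length $N$, with at most two shorter end blocks. There are $N$ such partitions. For each of them, Jensen's inequality gives
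$$\log\frac{\mathcal Z_L}{\prod_I\mathcal Z_{|I|}}\le\frac D2\log\frac{\prod_I\det K_{|I|}}{\det K_L}+\frac12\mathrm E_L\Big(\sum_I\|u_I\|^2-\|u\|^2\Big). \tag{C.3}$$
The end blocks contribute an amount bounded in $L$. By Lemma A.1(4), the determinants contribute $O(\log N)$ per full block.

Let $\mathcal D_I$ be the part of $\mathcal D$ coming from pairs inside $I$. Then $\|u\|^2\ge\sum_I\mathcal D_I(u)$. For a full block $I=[i,i']$, extend $u_I$ linearly to zero over $N$ sites on each side. By Lemma A.1(3), the $J_0$ term, the pairs at distance at least $N$, and the linear slopes each contribute $O(1)$ to $\mathcal D$. Bounding the remaining pairs across the two cuts by the same lemma gives
$$\|u_I\|^2\le\mathcal D_I(u)+C+CN^s\sum_{k=1}^{N-1}k^{-1-s}\big(|u_{i+k}-u_i|^2+|u_{i'-k}-u_{i'}|^2\big).$$
Average (C.3) over the $N$ partitions and use (C.2). We obtain
$$\log\mathcal Z_L\le\frac LN(\log\mathcal Z_N+C\log N)+o(L).$$
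Dividing by $L$ proves the first assertion. ∎

*Proof of Theorem 2.2(1).* Lemma C.2, Chernoff's bound and a union bound show that, with probability tending to one,
$$|u_i-u_j|\le C\sqrt{\log N}\,|t_i-t_j|^{s/2}\quad\text{for all }i,j. \tag{C.4}$$

Fix $\delta>0$ and put $\mathcal B=\{p\in\mathcal M:\operatorname{dist}(p,\mathcal M^*)\ge\delta\}$. We may assume $\varpi(\mathcal B)>0$. We claim that for large $N$,
$$\lambda(\varpi|_{\mathcal B})\le\lambda e^{-c\sigma^2}. \tag{C.5}$$
Write $\bar\lambda=(2\pi\sigma^2)^{(D-m)/2}\lambda$, and recall from Lemma C.1 that $\lambda^N\ge\mathcal Z_N$.

If $w\equiv1$, then (B.8) gives $\log\bar\lambda(\varpi)\ge\sigma^2(\max\Phi-o(1))$. Lemma B.2, with $f=-(\Phi-\max_{\mathcal B}\Phi)_+$ and $L\to\infty$, gives $\log\bar\lambda(\varpi|_{\mathcal B})\le\sigma^2(\max_{\mathcal B}\Phi+o(1))$.

If $w$ is not constant, Lemma B.3 for thin tubes around a maximizer gives $\bar\lambda(\varpi)\ge\max w-o(1)$. Lemma B.2 with $f=0$ gives $\bar\lambda(\varpi|_{\mathcal B})\le\max_{\mathcal B}w+o(1)$. In both cases (C.5) follows.

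Let $n=\lfloor N(\log N)^{-2/s}\rfloor$. By Lemmas C.1 and C.2, the probability that some $n$ consecutive values $u_j$ all lie in $\mathcal B$ is at most $N^{C+1}e^{-cn\sigma^2}$. This tends to zero because $s<1$. On the event (C.4), the oscillation over any $n$ consecutive sites is $O((\log N)^{-1/2})$. Hence, with probability tending to one, every $u_j$ is within $2\delta$ of $\mathcal M^*$.

If $\mathcal M^*$ is finite and $\delta$ is small, (C.4) also forces neighboring values to be near the same point of $\mathcal M^*$. ∎

*Proof of Theorem 2.2(2).* Let $1\le s<2$ and $\Delta_N=\det(2\pi K_N)^{-(D-m)/2}$. Given its predecessors, each site $j\ge2$ has conditional variance $O(N^{-s})$. The case $n=1$ of Lemma B.1 does not involve the kernel. Applying it site by site gives $\int_{\mathcal M^N}\phi_N\,du\le\Delta_Ne^{o(N)}$.

Take $p\in\mathcal M^*$ and write $u_j=p+x_j+\eta(x_j)$. Let $x$ be Gaussian in $(T_p\mathcal M)^N$ with covariance $K_N\otimes I_m$, and let $\Omega=\{\max_j|x_j|\le r\}$ for small $r$. The volume element is at least one, so
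$$\int_{U(p,2r)}\phi_N\,du\ge\Delta_N\,\mathrm E\big[1_\Omega\,e^{(\|x\|^2-\|u\|^2)/2}\big].$$
Small balls have positive Gaussian measure, so $\inf_N\mathrm P(\Omega)>0$.

By (A.1), $1/F\lesssim N^s(N^{-2}+\omega^2)$. Extending $u-x$ linearly to zero over $N$ sites on each side gives, on $\Omega$,
$$\|u-x\|^2\lesssim N^s(r^2|\nabla_1x|^2+N^{-1}).$$
Again by (A.1), the covariance of $\nabla_1x$ has trace $\asymp N^{1-s}$ and operator norm $O(N^{-1})$. By Chebyshev's inequality, $|\nabla_1x|^2\le CN^{1-s}$ and $\|x\|^2\le2mN$ with probability tending to one. Therefore $\int_{U(p,2r)}\phi_N\,du\ge\Delta_Ne^{-CrN}$ for large $N$, with $C$ independent of $r$.

Now insert the weight $\prod_jw(u_j)$. Given $\varepsilon>0$, taking $r$ small shows that the event $N^{-1}\sum_j\log w(u_j)\le\log\max w-\varepsilon$ has exponentially small probability. The claim follows by compactness of $\mathcal M$. ∎

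## D Unit-Vector Gaussian Processes

*Proof of Proposition 2.1.* The map sends the Gaussian law to $\phi_N$. It multiplies the area element of the sphere at $z$ by $(\det V)^{-1/2}(z^{\mathsf T}Vz)^{1/2}$. This identifies the two weights, and $w$ is maximal exactly for $z\in\mathcal S_{\min}$.

After translation the ellipsoid is $\{u:u^{\mathsf T}Vu=1\}$. With $P$ the projection onto its tangent space,
$$|A|^2=\frac{\operatorname{tr}\{(PVP)^2\}}{z^{\mathsf T}Vz}.$$
By eigenvalue interlacing, the numerator is at most $\operatorname{tr}V^2-v_{\min}^2$, with equality for $z\in\mathcal S_{\min}$. The denominator is at least $v_{\min}$, with equality exactly there. ∎

*Proof of Theorem 2.3.* The first assertion follows from Proposition 2.1 and Theorem 2.2(1). Suppose $\mathcal S_{\min}=\{\pm\mathbf e\}$. For $\mu=0$, Theorem 2.2(1) and the symmetry $z\mapsto-z$ give the limit with equal probabilities.

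A nonzero mean multiplies the density by $\exp(\sum_j\chi_j\,\mu^{\mathsf T}V^{-1}z_j)$, where $\chi=K_N^{-1}\mathbf 1\ge0$. Because $\chi\ge0$, the number $1/\sum_j\chi_j$ is the minimum of $\iint\mathcal C\,d\nu\,d\nu$ over probability measures on the grid. By uniform continuity of $\mathcal C$, it converges to $\mathcal E>0$. So the factor is uniformly bounded, and it tends to $\exp\{\pm\mu^{\mathsf T}\mathbf e/(v_{\min}\mathcal E)\}$ along paths converging uniformly to $\pm\mathbf e$. ∎

*Proof of Theorem 3.1.* Put $h(r)=-\frac12\log\{v_1r^2+v_2(1-r^2)\}$. The posterior is proportional to $\mathcal L_N\,e^{\sum_jh(r_j)}\,d\Pi_N^1$, where $\mathcal L_N$ is the likelihood ratio relative to the truth.

The ratio has mean one and $h$ is Lipschitz. By Markov's inequality, with probability tending to one, the unnormalized mass of the stated neighborhood is at most
$$\exp\Big\{N\Big(\int_0^1h(r^0)\,dt+C\delta\Big)\Big\}. \tag{D.1}$$

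Let $\mathrm{KL}(r,r')$ be the Kullback–Leibler divergence for one pair. On compact subsets of $(-1,1)$ it is $O(|r-r'|^2)$. Since $h'(r)\ne0$ for $r\ne0$, the function $h'(r^0)$ is not identically zero. Thus for small $\theta>0$, the function $r^1=r^0+\theta h'(r^0)$ takes values in $(-1,1)$ and satisfies
$$\varepsilon:=\int_0^1\{h(r^1)-h(r^0)-M\,\mathrm{KL}(r^0,r^1)\}\,dt>0.$$

Let $U$ be a thin tube around the path $(r^1,\sqrt{1-(r^1)^2})$. By Jensen's inequality, the logarithm of the total unnormalized mass is at least
$$\log\Pi_N^1(U)+\int\Big\{\log\mathcal L_N+\sum_jh(r_j)\Big\}\,d\Pi_N^1(\cdot\mid U).$$
The first term is $o(N)$ by Theorem 2.1. The second is a sum of $N$ independent variables with bounded variances. If $U$ is thin enough, the whole expression exceeds $N(\int_0^1h(r^0)\,dt+\varepsilon/2)$ with probability tending to one. Comparing with (D.1) for $\delta<\varepsilon/(2C)$ completes the proof. ∎
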